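\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\op}[1]{\lVert #1\rVert_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle_F}
\newcommand{\base}{\mathrm{BASE}}
\newcommand{\qep}{\mathrm{QEP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{How Far Does the Guarantee for Compensating\\ Quantization Error Extend?\\
Sharp Mean-Square Bounds for Over-Relaxed,\\ Damped and Adaptive Corrections}
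\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In layer-wise quantization, each layer can be refitted to offset the error of its predecessors. Guo proved that, in a linear network with centred rounding noise, this does not increase the mean-square output error when the fit is undamped and its strengths are fixed in $[0,1]$. Damping was left open. We strengthen that theorem and settle the damped case. Without damping, the comparison holds for fixed strengths in $[0,2]$ and on no larger range, with an explicit attenuation factor for the noise of each layer. With any ridge and any strengths in $[0,2]$, both allowed to depend on earlier rounding, the error is at most $(\sqrt{1+\rho}+\sqrt\rho)^2$ times the uncompensated error, where $\rho$ bounds the relative mean-square error of the uncompensated activations. This constant is the exact worst case for every positive ridge and every fixed strength in $(0,2]$, even under uniform dither. A cap on the strength, computed from one backward pass, restores the constant one. We also obtain comparisons for GPTQ feedback recomputed from the quantized activations, and for random ReLU networks whose activation states may change.
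\end{abstract}

\section{Introduction}

A layer-wise quantizer rounds the weight matrices of a network in order \cite{gptq,quip}, so every layer after the first receives a perturbed input. Quantization error propagation \cite{qep} and related methods \cite{gptaq,qronos} respond by refitting the layer, so that it maps the perturbed input close to the original output. We write QEP for the scheme that applies this least-squares correction with strength $\alpha_l$ before rounding layer $l$, and BASE for the scheme that rounds the original weights.

The strongest network-level comparison of the two that we know is due to Guo \cite[Theorem~8]{guo}. It concerns linear networks whose rounding errors are conditionally centred and have the same deterministic second-moment map in both schemes. If the correction is undamped and the strengths are deterministic numbers in $[0,1]$, then the second-moment matrices of the error and of the quantized activation are no larger for QEP than for BASE. Implementations often depart from these hypotheses. The fit is damped by a ridge, as in the large-model experiments of \cite{guo}. The strength is computed from the activations \cite{coreq}. GPTQ recomputes its feedback from the quantized input, so the noise maps of the two schemes differ. Damping is listed as open in \cite[Section~11]{guo}. How much of the guarantee survives these changes?

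Other analyses do not answer this. Those of SPFQ \cite{spfq}, of OPTQ and Qronos \cite{qronostheory}, and of regularized OPTQ on new inputs \cite{georgesaab} give upper bounds for particular algorithms. They do not bound the network error of one scheme by that of another.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{The full range of strengths, with an explicit gain} (Section~\ref{sec:undamped}). Theorem~\ref{thm:undamped} contains \cite[Theorem~8]{guo}. It enlarges the range of strengths to $[0,2]$, which is maximal, and bounds the gain in terms of the uncompensated network. At full strength only rank-reducing layers and the last layer contribute to the bound. The new ingredient is control of the bias of QEP through the nesting of its row spaces.
\item \textbf{The exact cost of damping} (Section~\ref{sec:damped}). Theorem~\ref{thm:damped} extends the comparison to arbitrary ridges and adaptive strengths, with the factor
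\begin{equation}\label{eq:kappa}
\kappa(\rho)=\bigl(\sqrt{1+\rho}+\sqrt\rho\bigr)^2=1+2\sqrt\rho+O(\rho).
\end{equation}
Depth, widths and conditioning enter only through the relative error $\rho$ of BASE. Theorem~\ref{thm:sharp} shows that this factor cannot be lowered for any $\rho$, any positive ridge or any strength in $(0,2]$. Proposition~\ref{prop:cap} removes it by capping the strength.
\item \textbf{Recomputed feedback and ReLU activations} (Sections~\ref{sec:gptq} and~\ref{sec:relu}). The guarantees apply when QEP uses dithered GPTQ on its own activations, and a variant applies when both schemes do. For ReLU networks with random sign-symmetric weights we obtain a comparison that needs neither stable activations nor commuting projections.
\end{enumerate}

\paragraph{Scope.} The calibration input is fixed and the grid is unbounded, as in the theorem we extend. Sharpness is meant in the worst case over networks. We report no experiments.

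\section{Setting}\label{sec:setting}

Except in Section~\ref{sec:relu}, the teacher is a fixed linear network $X_{l+1}=W_lX_l$, $l=1,\dots,L$, with $X_l\in\R^{d_l\times n}$. The quantized network has $\Xh_1=X_1$ and $\Xh_{l+1}=\Wh_l\Xh_l$. Put
\[
\delta_l=X_l-\Xh_l,\quad H_l=X_lX_l^\top,\quad \Hh_l=\Xh_l\Xh_l^\top,\quad C_l=\E[\delta_l\delta_l^\top],\quad G_l=\E\Hh_l .
\]
With rounding errors $E_l$, strengths $\alpha_l$ and ridges $\lambda_l\ge0$, the two schemes are
\[
\Wh_l^{\base}=W_l+E_l,\qquad
\Wh_l^{\qep}=W_l+\alpha_lW_l\delta_l\Xh_l^\top(\Hh_l+\lambda_lI)^\dagger+E_l ,
\]
each evaluated on its own trajectory. Following a remark in \cite{guo}, we use the pseudo-inverse $\dagger$, so no rank condition is needed. Let $\F_l$ be the history before layer $l$ is rounded. A schedule is \emph{admissible} if $\alpha_l\in[0,2]$ and $\lambda_l\ge0$ are $\F_l$-measurable.

Write $\xi_l=E_l\Xh_l$. Let $M_l=\alpha_l\Xh_l^\top(\Hh_l+\lambda_lI)^\dagger\Xh_l$ for QEP and $M_l=0$ for BASE. Then
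\begin{equation}\label{eq:rec}
\delta_{l+1}=W_l\delta_l(I-M_l)-\xi_l .
\end{equation}
The matrix $M_l$ is symmetric. On the row space of $\Xh_l$ its eigenvalues are $\alpha_ls/(s+\lambda_l)$, where $s$ runs over the positive eigenvalues of $\Hh_l$, and it vanishes on the orthogonal complement. Hence $\op{I-M_l}\le1$ for an admissible schedule.

\paragraph{The noise.} We assume that there are deterministic linear maps $\Psi_l$ on symmetric matrices, preserving positive semidefiniteness, such that in both schemes
\begin{equation}\label{eq:N}
\E[\xi_l\mid\F_l]=0,\qquad \E[\xi_l\xi_l^\top\mid\F_l]\preceq\Psi_l(\Hh_l),\quad\text{with equality for BASE.}\tag{N}
\end{equation}
The hypotheses of \cite[Theorem~8]{guo} give \eqref{eq:N} with equality for both schemes. By \emph{plain dither} we mean independent entrywise subtractive dither, with one fixed step $\Delta_l>0$ per layer. The entries of $E_l$ are then independent and uniform, with mean zero and variance $\sigma_l^2=\Delta_l^2/12$, and are independent of the target and of the past \cite{schuchman,graystockham}. In this case $\Psi_l(T)=\sigma_l^2\tr(T)I$.

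For admissible schedules, \eqref{eq:rec} and $\E\fro{\xi_l}^2\le\tr\Psi_l(G_l)$ show inductively that all second moments are finite. The two terms of \eqref{eq:rec} are uncorrelated, and $\E\delta_l^{\base}=0$. Therefore
\begin{align}
C_{l+1}^{\base}&=W_lC_l^{\base}W_l^\top+\Psi_l(G_l^{\base}),\qquad G_l^{\base}=H_l+C_l^{\base},\label{eq:base}\\
C_{l+1}^{\qep}&\preceq W_l\,\E\bigl[\delta_l(I-M_l)^2\delta_l^\top\bigr]W_l^\top+\Psi_l(G_l^{\qep}).\label{eq:qep}
\end{align}
Unrolling \eqref{eq:base} splits the uncompensated error by the layer in which it arises:
\[
C_{L+1}^{\base}=\sum_{k=1}^LN_k,\qquad N_k=(W_L\cdots W_{k+1})\,\Psi_k(G_k^{\base})\,(W_L\cdots W_{k+1})^\top\succeq0 .
\]
We say that BASE has \emph{relative error at most $\rho$} if
\begin{equation}\label{eq:rho}
\Psi_l(C_l^{\base})\preceq\rho\,\Psi_l(H_l)\qquad(l\le L).
\end{equation}
Under plain dither this reads $\E\fro{\delta_l^{\base}}^2\le\rho\fro{X_l}^2$.

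\paragraph{Summary of the results.} Table~\ref{tab:map} lists the bounds on the ratio of the mean-square output errors of QEP and BASE, under \eqref{eq:N} and, where $\rho$ appears, \eqref{eq:rho}.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Ridge & Strengths & In \cite{guo} & Here\\
\midrule
zero & fixed in $[0,1]$ & $1$ & $1$, with an explicit gain (Thm.~\ref{thm:undamped})\\
zero & fixed in $[0,2]$ & not covered & the same; range maximal (Prop.~\ref{prop:range})\\
zero & adaptive in $[0,2]$ & not covered & $\kappa(\rho)$, sharp (Thm.~\ref{thm:damped}, Ex.~\ref{ex:adaptive})\\
positive & fixed in $(0,2]$, or adaptive & open & $\kappa(\rho)$, sharp (Thms.~\ref{thm:damped}, \ref{thm:sharp})\\
any & capped & not covered & $1$ (Prop.~\ref{prop:cap})\\
\bottomrule
\end{tabular}
\caption{Guaranteed error ratios for linear networks of any depth.}\label{tab:map}
\end{table}

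\section{No damping: the full range of strengths}\label{sec:undamped}

Let $P_l$ be the orthogonal projection onto the row space of $\Xh_l^{\qep}$, so that $M_l=\alpha_lP_l$ when $\lambda_l=0$. Call layer $l$ \emph{rank-reducing} if $\rank\Xh_{l+1}^{\qep}<\rank\Xh_l^{\qep}$ with positive probability. Under plain dither $\Wh_l$ has a conditional density, so this happens exactly when $d_{l+1}<\min\{\rank X_1,d_2,\dots,d_l\}$. Let $b(k)$ be the first rank-reducing layer with index at least $k$, and $b(k)=L$ if there is none.

\begin{theorem}[Undamped compensation]\label{thm:undamped}
Assume \eqref{eq:N}. Let $\lambda_l=0$ and let $\alpha_l\in[0,2]$ be deterministic. Then $C_l^{\qep}\preceq C_l^{\base}$ and $G_l^{\qep}\preceq G_l^{\base}$ for every $l$. Moreover,
\begin{equation}\label{eq:gain}
C_{L+1}^{\qep}\preceq\sum_{k=1}^L\theta_kN_k,\qquad \theta_k=\prod_{j=k+1}^{b(k)}(1-\alpha_j)^2\le1 .
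\end{equation}
\end{theorem}

\begin{proof}
Symbols without a superscript refer to QEP. Since $\Xh_l(I-P_l)=0$, we have $\delta_l(I-P_l)=X_l(I-P_l)$. Define
\[
J_l=\E[\delta_l]X_l^\top,\qquad \Pi_l=\E\bigl[X_l(I-P_l)X_l^\top\bigr]=\E\bigl[\delta_l(I-P_l)\delta_l^\top\bigr].
\]
Then $0\preceq\Pi_l\preceq C_l$. The rows of $\Xh_{l+1}=\Wh_l\Xh_l$ are combinations of those of $\Xh_l$. Hence $P_{l+1}\preceq P_l$, and
\begin{equation}\label{eq:nest}
W_l\Pi_lW_l^\top\preceq\Pi_{l+1},\quad\text{with equality if $l$ is not rank-reducing.}
\end{equation}

We claim that $J_l$ is symmetric and
\begin{equation}\label{eq:J}
0\preceq J_l\preceq2\Pi_l .
\end{equation}
Both matrices vanish at $l=1$. Writing $I-\alpha_lP_l=(1-\alpha_l)I+\alpha_l(I-P_l)$ in \eqref{eq:rec} gives
\[
J_{l+1}=W_l\bigl[(1-\alpha_l)J_l+\alpha_l\Pi_l\bigr]W_l^\top=W_l\bigl[\Pi_l+(1-\alpha_l)(J_l-\Pi_l)\bigr]W_l^\top .
\]
The claim at $l$ says that $J_l-\Pi_l$ lies between $-\Pi_l$ and $\Pi_l$. Because $\lvert1-\alpha_l\rvert\le1$, so does $(1-\alpha_l)(J_l-\Pi_l)$. Thus $J_{l+1}$ is symmetric and $0\preceq J_{l+1}\preceq2W_l\Pi_lW_l^\top$. Now \eqref{eq:nest} gives the claim at $l+1$.

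It follows that $G_l=H_l-2J_l+C_l\preceq H_l+C_l$. So $C_l\preceq C_l^{\base}$ implies $G_l\preceq G_l^{\base}$, and then \eqref{eq:base} and \eqref{eq:qep} give $C_{l+1}\preceq C_{l+1}^{\base}$. Both orderings follow by induction from $C_1=0$.

For \eqref{eq:gain}, insert $(I-\alpha_lP_l)^2=(1-\alpha_l)^2I+\alpha_l(2-\alpha_l)(I-P_l)$ in \eqref{eq:qep}:
\begin{equation}\label{eq:split}
C_{l+1}\preceq W_l\bigl[(1-\alpha_l)^2C_l+\alpha_l(2-\alpha_l)\Pi_l\bigr]W_l^\top+\Psi_l(G_l^{\base}).
\end{equation}
Starting from $R_1=F_1=0$, put
\[
R'=(1-\alpha_l)^2W_lR_lW_l^\top+\Psi_l(G_l^{\base}),\qquad F'=W_lF_lW_l^\top .
\]
Let $(R_{l+1},F_{l+1})$ be $(0,R'+F')$ if $l$ is rank-reducing, and $(R',F')$ otherwise. We show that $C_l\preceq R_l+F_l$ and $\Pi_l\preceq F_l$. If both hold at $l$, then \eqref{eq:split} gives $C_{l+1}\preceq R'+F'$, since its two coefficients are non-negative and sum to one. The bound on $\Pi_{l+1}$ follows from $\Pi_{l+1}\preceq C_{l+1}$ if $l$ is rank-reducing, and from \eqref{eq:nest} otherwise. Finally, the source $\Psi_k(G_k^{\base})$ acquires the factor $(1-\alpha_j)^2$ exactly at the layers $k<j\le b(k)$. Hence $R_{L+1}+F_{L+1}=\sum_k\theta_kN_k$.
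\end{proof}

Carrying the pair $(C_l,G_l)$ through the layers is the method of \cite{guo}. There $G_l$ is controlled by a pointwise convexity inequality, which fails for $\alpha_l>1$. The two-sided bound \eqref{eq:J} replaces it.

The exact gain in \cite[Proposition~9]{guo} involves expectations along the compensated trajectory. Under plain dither, \eqref{eq:gain} can be evaluated before anything is quantized. At full strength it retains only $N_L$ and the terms of rank-reducing layers. In particular, if no hidden layer is narrower than $\rank X_1$, then $C_{L+1}^{\qep}\preceq N_L$.

\begin{proposition}[The range is maximal]\label{prop:range}
If a deterministic undamped schedule has $\alpha_l\notin[0,2]$ for some $2\le l\le L$, there is a scalar network satisfying \eqref{eq:N} on which QEP has a larger mean-square output error than BASE.
\end{proposition}

\begin{proof}
Take $X_1=1$, $W_j=1$ for $j\le l$ and $W_j=0$ for $j>l$. With independent fair signs let $E_{l-1}=\pm\frac12$ and $E_j=\pm1$ for $j>l$; the other errors are zero. Only the correction at layer $l$ is non-zero, and $\Xh_{l+1}=1\pm(1-\alpha_l)/2$. The mean-square output error is $(1-\alpha_l)^2/4$ if $l=L$, and $1+(1-\alpha_l)^2/4$ otherwise. BASE is the case $\alpha_l=0$, and $(1-\alpha_l)^2>1$.
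\end{proof}

The value of $\alpha_1$ has no effect, since $\delta_1=0$. The added range can be useful.

\begin{example}[Over-relaxation can beat every schedule in the unit interval]
Let $X_1=I_2$, $W_1=(1,0)$, $W_2=W_3=1$, $E_1=(0,\pm1)$, $E_2=0$ and $E_3=\pm1$, with independent fair signs. Then $X_2P_2=\Xh_2/2$ and $\Xh_3=(1-\alpha_2/2)\Xh_2$. For $\alpha_2<2$ the best last strength is $\alpha_3=1$, with mean-square output error $\frac12+2(1-\alpha_2/2)^2$. This is at least $1$ for $\alpha_2\in[0,1]$, and equals $\frac58$ at $\alpha_2=\frac32$.
\end{example}

\section{Damping and adaptive strengths: the exact cost}\label{sec:damped}

A damped or adaptive correction still shrinks the inherited error. It may, however, align what remains with the signal. The quantized activation then grows, and so does the noise of the next rounding. The following theorem bounds the cumulative effect.

\begin{theorem}[Every admissible schedule]\label{thm:damped}
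Assume \eqref{eq:N}, and \eqref{eq:rho} with $\rho>0$. For every admissible schedule and every $l$,
\[
C_l^{\qep}\preceq\kappa(\rho)\,C_l^{\base}.
\]
More precisely, let $\tau_l\in[0,1]$ be constants such that $\E[\delta_l(I-M_l)^2\delta_l^\top]\preceq\tau_lC_l$ along the QEP trajectory; $\tau_l=1$ is always allowed. Then
\begin{equation}\label{eq:dgain}
C_{L+1}^{\qep}\preceq\kappa(\rho)\sum_{k=1}^L\tau_{k+1}\cdots\tau_L\,N_k .
\end{equation}
\end{theorem}

\begin{proof}
For $t>0$, expanding $(tX_l+\delta_l)(tX_l+\delta_l)^\top\succeq0$ gives
\begin{equation}\label{eq:young}
G_l\preceq(1+t)H_l+(1+1/t)\,C_l .
\end{equation}
Write $\kappa=\kappa(\rho)$ and take $t=\sqrt{\kappa\rho}$. By \eqref{eq:kappa}, $1+2t=\kappa$. Suppose that $C_l^{\qep}\preceq\kappa C_l^{\base}$, as is true at $l=1$. Applying $\Psi_l$ to \eqref{eq:young} and using \eqref{eq:rho},
\[
\Psi_l(G_l^{\qep})\preceq\Bigl(1+t+\frac{\kappa\rho}{t}\Bigr)\Psi_l(H_l)+\kappa\Psi_l(C_l^{\base})=\kappa\,\Psi_l(G_l^{\base}).
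\]
So \eqref{eq:qep} gives
\[
C_{l+1}^{\qep}\preceq\tau_lW_lC_l^{\qep}W_l^\top+\kappa\Psi_l(G_l^{\base})\preceq\kappa C_{l+1}^{\base}.
\]
This closes the induction, and unrolling the first inequality gives \eqref{eq:dgain}.
\end{proof}

The proof uses only that $I-M_l$ is an $\F_l$-measurable contraction, so it also covers truncated singular value decompositions. If no layer before $l$ is rank-reducing, then $\delta_l=\delta_lP_l$, and $\tau_l$ can be any almost sure bound in $[0,1]$ on $(1-\alpha_ls/(s+\lambda_l))^2$ over the positive eigenvalues $s$ of $\Hh_l$. For instance, full strength with $\lambda_l$ at most the smallest such eigenvalue allows $\tau_l=\frac14$. If this holds throughout and the $N_k$ have equal traces, the ratio of output errors is at most $4\kappa(\rho)/(3L)$.

The factor $\kappa(\rho)$ is needed. This is easiest to see with adaptive strengths.

\begin{example}[Alignment by the choice of strength]\label{ex:adaptive}
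Take one sample, $X_1=(0,1)^\top$ and no ridge. Alternate two kinds of layers. The first has $W=\diag(0,1)$ and $E=\pm(1+\rho)^{-1/2}\bigl(\begin{smallmatrix}\sqrt\rho&1\\0&0\end{smallmatrix}\bigr)$, with a fresh fair sign. The second has $W=I$ and $E=0$. The quantized activation is always of the form $(z,1)^\top$, with error $\lvert z\rvert$.

For BASE, a pair of layers sends $\E z^2$ to $(1+\rho\,\E z^2)/(1+\rho)$. Thus $\E z^2$ increases to $1$, and \eqref{eq:rho} holds. Let QEP use strength $2$ in a layer of the second kind when $z<0$, and strength $0$ otherwise. This replaces $z$ by $\lvert z\rvert$, so a pair of layers acts as
\begin{equation}\label{eq:affine}
z\longmapsto\frac{1+\sqrt\rho\,z}{\sqrt{1+\rho}} .
\end{equation}
The iterates converge to $\sqrt{\kappa(\rho)}$, and the ratio of output errors tends to $\kappa(\rho)$.
\end{example}

A ridge can produce the same alignment with no adaptive choice and with ordinary dither. The next statement covers both a constant ridge and one proportional to the mean eigenvalue. The latter, with $\mu=1$, is used in the experiments of \cite{guo}.

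\begin{theorem}[The constant is exact for every ridge]\label{thm:sharp}
Fix $\rho>0$, $\alpha\in(0,2]$, and $\lambda^0,\mu\ge0$ not both zero. At every layer let
\[
\alpha_l=\alpha,\qquad \lambda_l=\lambda^0+\mu\tr(\Hh_l)/d_l .
\]
For every $k<\kappa(\rho)$ there are a linear network, a calibration input and positive steps such that, under plain dither, $\E\fro{\delta_l^{\base}}^2\le\rho\fro{X_l}^2$ for all $l\le L+1$ and
\[
\E\fro{\delta_{L+1}^{\qep}}^2>k\,\E\fro{\delta_{L+1}^{\base}}^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. A ridge ignores channels of very small amplitude, so the network can carry information in them and select which directions the correction sees. A long sequence of corrections, each nearly orthogonal to the error, then turns the error toward the signal while hardly shortening it. This reproduces \eqref{eq:affine}.

The conclusion of \cite[Theorem~8]{guo} is therefore false with damping, even at strength $\frac12$ or $1$. Since $\kappa(\rho)>4\rho$, no absolute constant repairs it. The worst-case ratio is $1$ at zero ridge and $\kappa(\rho)$ at every positive ridge, however small.

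One can keep the ridge and recover the constant one by limiting the strength. Let $\Psi_l^*$ be the adjoint of $\Psi_l$. Define positive semidefinite matrices by $A_{L+1}=I$, $B_{L+1}=0$ and
\[
A_l=W_l^\top A_{l+1}W_l,\qquad B_l=W_l^\top B_{l+1}W_l+\Psi_l^*(A_{l+1}+B_{l+1}).
\]
They do not depend on the rounding. Along the QEP trajectory put $Y_l=W_l\delta_l\Xh_l^\top(\Hh_l+\lambda_lI)^\dagger\Xh_l$ and
\[
p_l=\ip{Y_l}{A_{l+1}W_l\delta_l-B_{l+1}W_l\Xh_l},\qquad q_l=\ip{Y_l}{(A_{l+1}+B_{l+1})Y_l}.
\]

\begin{proposition}[A cap on the strength]\label{prop:cap}
Under \eqref{eq:N}, every admissible schedule satisfies
\[
\E\fro{\delta_{L+1}^{\qep}}^2\le\E\fro{\delta_{L+1}^{\base}}^2-\sum_{l=1}^L\E\bigl[2\alpha_lp_l-\alpha_l^2q_l\bigr].
\]
In particular, QEP is no worse than BASE, for any ridges, if $\alpha_l\le2\max(p_l,0)/q_l$ whenever $q_l>0$.
\end{proposition}

\begin{proof}
Let $\Phi_l(Z)=\ip{X_l-Z}{A_l(X_l-Z)}+\ip{Z}{B_lZ}$. Since $\Xh_{l+1}=W_l\Xh_l+\alpha_lY_l+\xi_l$, assumption \eqref{eq:N} gives
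\[
\E[\Phi_{l+1}(\Xh_{l+1})\mid\F_l]\le\Phi_{l+1}(W_l\Xh_l)+\tr\bigl[(A_{l+1}+B_{l+1})\Psi_l(\Hh_l)\bigr]-2\alpha_lp_l+\alpha_l^2q_l .
\]
The first two terms on the right add up to $\Phi_l(\Xh_l)$. Take expectations and sum over $l$, noting that $\Phi_{L+1}(\Xh_{L+1})=\fro{\delta_{L+1}}^2$. For BASE the same computation is an equality with $\alpha_l=0$, so its mean-square error is $\Phi_1(X_1)$. Under the cap every summand is non-negative, because $q_l=0$ forces $p_l=0$.
\end{proof}

\section{Feedback recomputed along the trajectory}\label{sec:gptq}

Consider sequential rounding with linear feedback, fresh subtractive dither and fixed steps common to both schemes. As in \cite[Section~3.3]{guo}, the error has the form $E_l=E_l'U_l$. Here $U_l$ is unit upper triangular and, given $\F_l$, the matrix $E_l'$ is distributed as a plain dither error. We let $U_l$ be $\F_l$-measurable. Then $\xi_l$ is conditionally centred and
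\[
\E[\xi_l\xi_l^\top\mid\F_l]=\sigma_l^2\tr(U_l\Hh_lU_l^\top)\,I .
\]
With an undamped Hessian and a fixed column order, GPTQ chooses $U_l$ to minimize this trace (\cite{quip}; see also \cite[Section~2.1]{georgesaab}). We call this \emph{recomputed feedback}. The correction itself may still be damped.

\begin{proposition}[Dithered GPTQ]\label{prop:gptq}
Let QEP use recomputed feedback.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item If BASE uses deterministic feedback $U_l^0$, for instance that computed from the teacher activations, then \eqref{eq:N} holds. Hence Theorems~\ref{thm:undamped} and~\ref{thm:damped} and Proposition~\ref{prop:cap} apply under their remaining hypotheses.
\item Let BASE use recomputed feedback too. Suppose that $H_l$ is invertible and $\E\op{H_l^{-1/2}\delta_l^{\base}}^2\le r^2$ for all $l\le L$, where $0<r<\frac12$. Then $C_l^{\qep}\preceq(1-2r)^{-2}C_l^{\base}$ for every admissible schedule and every $l$.
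\end{enumerate}
\end{proposition}

\begin{proof}
Let $\varphi(T)=\min_U\tr(UTU^\top)$, the minimum being over unit upper triangular $U$. For (a), take $\Psi_l(T)=\sigma_l^2\tr(U_l^0TU_l^{0\top})I$, which dominates $\sigma_l^2\varphi(T)I$.

For (b), the recursions for $C_l$ in \eqref{eq:base} and \eqref{eq:qep} hold with $\sigma_l^2\,\E\varphi(\Hh_l)I$ in place of $\Psi_l(G_l)$. On positive semidefinite matrices $\varphi$ is monotone, homogeneous, concave and at most the trace. Let $u=\op{H_l^{-1/2}\delta_l^{\base}}$. Since $H_l^{-1/2}X_l$ has orthonormal rows, $\Hh_l^{\base}\succeq(1-u)_+^2H_l$. Jensen's inequality gives $\E\varphi(\Hh_l^{\base})\ge(1-r)^2\varphi(H_l)$. Also $C_l^{\base}\preceq r^2H_l$.

If the claim holds at $l$, then \eqref{eq:young} with $t=r/(1-2r)$ gives $G_l^{\qep}\preceq(1+t)^2H_l$. Hence
\[
\E\varphi(\Hh_l^{\qep})\le\varphi(G_l^{\qep})\le\frac{(1-r)^2}{(1-2r)^2}\,\varphi(H_l)\le\frac{\E\varphi(\Hh_l^{\base})}{(1-2r)^2},
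\]
and the recursions give the claim at $l+1$.
\end{proof}

\section{ReLU networks: a guarantee on average over the teacher}\label{sec:relu}

For a fixed ReLU network the comparison can fail \cite[Examples~12 and~14]{guo}. The positive result \cite[Theorem~15]{guo} forbids any change of activation state and has a commutator term. Both restrictions can be removed if one averages over the teacher.

Let $X_{l+1}=(W_lX_l)_+$ and $\Xh_{l+1}=(\Wh_l\Xh_l)_+$, with $X_1\ne0$ and plain dither. Let the $W_l$ be independent, with $-W_l$ distributed as $W_l$ and $\E[W_l^\top W_l]=\gamma_lI$, $0<\gamma_l<\infty$. The history $\F_l$ now consists of the weights and dithers of the layers before $l$. Put $\nu_l=d_{l+1}\sigma_l^2/\gamma_l$ and $\rho_l=\prod_{j<l}(1+\nu_j)-1$. Let $\pi_l$ be the fraction of $\E\fro{W_lX_l-\Wh_l^{\base}\Xh_l^{\base}}^2$ contributed by entries at which the two pre-activations have strictly opposite signs.

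\begin{theorem}[Random ReLU networks]\label{thm:relu}
For every admissible schedule, with expectations taken over the teacher as well,
\[
\E\fro{\delta_{L+1}^{\qep}}^2\le\frac{\kappa(\rho_{L+1})}{\prod_{l\le L}(1-\pi_l/2)}\;\E\fro{\delta_{L+1}^{\base}}^2 .
\]
If all steps are multiplied by $t$, the factor tends to $1$ as $t\to0$.
\end{theorem}

\begin{proof}
Let $a,b$ be corresponding entries of $W_lX_l$ and $\Wh_l\Xh_l$. In either scheme, given $\F_l$, both are linear in $(W_l,E_l)$. So $(a,b)$ and $(-a,-b)$ have the same law. The sum $(a_+-b_+)^2+((-a)_+-(-b)_+)^2$ equals $(a-b)^2$ if $ab\ge0$, and $a^2+b^2$ otherwise. Therefore
\[
\tfrac12\E\bigl[(a-b)^2(1-\tfrac12\mathbf 1_{ab<0})\bigr]\le\E(a_+-b_+)^2\le\tfrac12\E(a-b)^2 .
\]
Also $\E a_+^2=\frac12\E a^2$ and $\E b_+^2=\frac12\E b^2$. Let $c_l$ and $g_l$ be $\E\fro{\delta_l}^2$ and $\E\fro{\Xh_l}^2$ divided by $\E\fro{X_l}^2$. The pre-activation error is the right-hand side of \eqref{eq:rec}. Summing over entries gives $\E\fro{X_{l+1}}^2=\frac12\gamma_l\E\fro{X_l}^2$ and
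\[
g_l^{\base}=1+\rho_l,\qquad c_{l+1}^{\base}\ge(1-\tfrac{\pi_l}2)(c_l^{\base}+\nu_lg_l^{\base}),\qquad c_{l+1}^{\qep}\le c_l^{\qep}+\nu_lg_l^{\qep}.
\]
Since $\rho_{l+1}=\rho_l+\nu_l(1+\rho_l)$, we obtain $c_{L+1}^{\base}\ge\rho_{L+1}\prod_l(1-\pi_l/2)$. Let $\kappa=\kappa(\rho_{L+1})$. If $c_l^{\qep}\le\kappa\rho_l$, then $g_l^{\qep}\le(1+\sqrt{\kappa\rho_l})^2\le\kappa(1+\rho_l)$, so $c_{l+1}^{\qep}\le\kappa\rho_{l+1}$. This proves the inequality.

For the limit, multiply the errors of BASE by $t\le1$. Then $\lvert a-b\rvert/t$ is at most a constant times $\prod_{j\le l}(1+\op{W_j})$, which is square integrable by independence. Moreover $\mathbf 1_{ab<0}\to0$ pointwise. By dominated convergence the numerator of $\pi_l$ is $o(t^2)$. Its denominator is at least $\gamma_l\nu_l\E\fro{X_l}^2$, a positive multiple of $t^2$. Hence $\pi_l\to0$, and clearly $\rho_{L+1}\to0$.
\end{proof}

\section{Limitations and open questions}

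\begin{itemize}[leftmargin=*,itemsep=2pt]
\item The networks of Theorem~\ref{thm:sharp} are deep, wide and badly conditioned. We do not claim that trained networks come near this worst case. The best constant at a given depth or condition number is not determined here.
\item Example~\ref{ex:adaptive} uses strength $2$. For undamped adaptive strengths confined to $[0,1]$, we do not know whether $\kappa(\rho)$ can be lowered. No sharpness is claimed for Proposition~\ref{prop:gptq}(b) or Theorem~\ref{thm:relu}.
\item A strength may depend on the rounding of earlier layers, but not on that of its own layer. Overload, deterministic rounding and new inputs are not treated.
\item Theorem~\ref{thm:relu} is an average and gives no guarantee for an individual ReLU network.
\end{itemize}

\section{Related work}

The correction and its strength parameter come from \cite{qep}. The noise model, the moment recursions and the comparison we improve come from \cite{guo}. That paper already has the range $[0,2]$ for one layer on a common input, and an exact recursion when all row spaces coincide (its Theorem~4 and Corollary~10). Theorem~\ref{thm:undamped} handles whole trajectories with changing row spaces. Data-dependent strengths are proposed in \cite{coreq,fade}. The role of the ridge in generalization for a single layer is studied in \cite{georgesaab}; that benefit is separate from the cost on calibration data computed here.

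Several tools are classical. Proposition~\ref{prop:cap} is an instance of policy improvement, or rollout \cite{rollout}, with an explicit cost-to-go. Turning a vector at vanishing cost by many nearby projections is familiar from repeated quantum measurement \cite{aharonov}; Appendix~\ref{app:sharp} shows that a fixed ridge correction can be made to do it. The sign symmetry in Theorem~\ref{thm:relu} is the one used for ReLU initialization \cite{he}.

\section{Conclusion}

In linear networks with centred rounding noise, undamped compensation with fixed strengths is guaranteed to do no harm exactly on the range $[0,2]$, and its gain can be bounded in advance. With a ridge, the worst-case ratio to the uncompensated error is exactly $(\sqrt{1+\rho}+\sqrt\rho)^2$, and adaptive strengths do not raise it. The excess comes from alignment of the remaining error with the signal. A cap on the strength that accounts for later rounding noise removes it.

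\appendix
\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\paragraph{Setting.} We may assume $k>0$. For a matrix $Z$ with $d$ rows let
\[
M(Z)=\alpha Z^\top\bigl(ZZ^\top+(\lambda^0+\mu\fro{Z}^2/d)I\bigr)^\dagger Z .
\]
This function is bounded. It is continuous at every $Z\neq0$, including rank-deficient $Z$, because the ridge is positive there. It satisfies $M(ZQ)=Q^\top M(Z)Q$ whenever $QQ^\top=I$.

Let $\bar E_l$ be independent matrices with independent entries uniform on $[-\sqrt3,\sqrt3]$. We first build an \emph{ideal network}, that is, a recursion with $\bar Z_1=\bar X_1$ and
\begin{equation}\label{eq:ideal}
\bar X_{l+1}=\bar W_l\bar X_l,\qquad
\bar Z_{l+1}=\bar W_l\bigl[\bar Z_l+(\bar X_l-\bar Z_l)M(S_l\bar Z_l)\bigr]+O_l\bar E_lS_l\bar Z_l .
\end{equation}
Here $S_l$ and $O_l$ are deterministic square matrices, possibly singular, and $M$ is replaced by $0$ for BASE. Step~6 realizes it as a limit of actual networks. A semicolon denotes vertical stacking.

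\begin{proof}
\emph{Step 1 (layers).} There are $K$ stages $j=0,\dots,K-1$, with block sizes $m_0,\dots,m_{K-1}$ chosen below and $m_K=1$. Let $n=m_0+\dots+m_{K-1}+1$. Split the rows of $I_n$ into blocks $V_0,\dots,V_{K-1}$ of these sizes and a last row $y$. Put $T_j=(V_j;\dots;V_{K-1};y)$ and $T_K=y$. At the start of stage $j$,
\[
\bar X=(0;T_j),\qquad \bar Z=(D;T_j),
\]
where the error block $D$ has $m_j$ rows. Initially $D=0$. A stage consists of some turning layers, one noisy layer and one idle layer, in this order.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item A \emph{turning layer} has $\bar W=I$, $O=0$ and $S(D;T_j)=(aD+bV_j;\,gy;\,0)$, for constants $a$, $b$ and $g>0$ with $a^2m_j\le\rho g^2$. In QEP it replaces $D$ by $D(I-M(S\bar Z))$. In BASE it does nothing.
\item The \emph{noisy layer} has $\bar W(D;V_j;T_{j+1})=(0;T_{j+1})$, with $m_{j+1}$ zero rows, and
\[
S(D;T_j)=(V_j+\sqrt\rho\,D;\,0),\qquad O=c_j\diag(I_{m_{j+1}},0),\qquad c_j=\bigl(m_j(1+\rho)\bigr)^{-1/2}.
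\]
Here $\bar W(\bar X-\bar Z)=0$. In both schemes the new error block is
\begin{equation}\label{eq:new}
D^{\mathrm{new}}=c_j\,\Omega_j(V_j+\sqrt\rho\,D),
\end{equation}
where $\Omega_j$ is the upper left $m_{j+1}\times m_j$ block of $\bar E$.
\item The \emph{idle layer} has $O=0$, $S=\diag(0_{m_{j+1}},I)$ and $\bar W=I$. In the last stage we take $\bar W=(1,\rho^{-1/2})$ instead, and we set $S_{L+1}=1$.
\end{itemize}
The rows of $D$ lie in the span of the rows of $V_0,\dots,V_{j-1}$ at the start of stage $j$, and of $V_0,\dots,V_j$ during it. Indeed, in a turning layer $D$ and $aD+bV_j$ are orthogonal to $y$, so the rows of $DM(S\bar Z)$ are combinations of those of $aD+bV_j$. For the noisy layer use \eqref{eq:new}. In the idle layer $DT_{j+1}^\top=0$, so the correction vanishes. The final output is thus $D+\rho^{-1/2}y$, and that of the teacher is $\rho^{-1/2}y$.

\emph{Step 2 (BASE).} Let $e_j=\E\fro{D}^2/m_j$ after $j$ stages. By \eqref{eq:new}, $e_{j+1}=(1+\rho e_j)/(1+\rho)$, and $e_0=0$. So $e_j<1$ for all $j$, and the mean-square output error is $e_K<1$. Moreover,
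\begin{equation}\label{eq:strict}
\E\fro{S_l(\bar X_l-\bar Z_l)}^2<\rho\fro{S_l\bar X_l}^2\qquad(l\le L+1).
\end{equation}
At a turning layer the left side is $a^2m_je_j<\rho g^2$. At a noisy layer it is $\rho m_je_j<\rho\fro{V_j}^2$. At an idle layer it is $0$. At the output it is $e_K$, while the right side is $1$.

\emph{Step 3 (target radii).} For $\phi_*\in(0,\pi/2]$ define $r_0=0$ and $r_{j+1}>0$ by
\[
r_{j+1}^2=\frac{1+2\sqrt\rho\,r_j\sin\phi_*+\rho r_j^2}{1+\rho}.
\]
At $\phi_*=\pi/2$ this is the iteration \eqref{eq:affine}, and $r_j^2\to\kappa(\rho)$. Fix $K$, and then $\phi_*<\pi/2$, such that $r_K^2>k$.

\emph{Step 4 (turning the error).} In QEP let $D'$ be the error block after the turning layers of stage $j$, and put
\[
\Gamma_j=\frac{(V_j+\sqrt\rho\,D')(V_j+\sqrt\rho\,D')^\top}{1+\rho}.
\]
We claim that, given $m_j,\dots,m_{K-1}$ and $\eta>0$, there are turning layers and $\eta_j>0$, independent of the earlier stages, such that the block $D$ at the start of the stage satisfies
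\begin{equation}\label{eq:turn}
\op{DD^\top-r_j^2I}\le\eta_j\quad\Longrightarrow\quad\op{\Gamma_j-r_{j+1}^2I}\le\eta .
\end{equation}
For $j=0$ use no turning layer: $D=0$ and $\Gamma_0=r_1^2I$.

Let $j\ge1$, and let $d$ be the number of rows of $(D;T_j)$. Put
\[
a_*=\frac{2}{r_j\cos\phi_*},\qquad g=a_*\sqrt{m_j/\rho},\qquad \beta=\frac{\alpha}{1+\lambda^0+\mu(m_j+g^2)/d}\in(0,2).
\]
Suppose first that $D=r_jU$ with $UU^\top=I$. By Step~1, $U$ is orthogonal to $V_j$ and $y$. The matrices $R(\phi)=\cos\phi\,U+\sin\phi\,V_j$ satisfy $R(\phi)R(\phi')^\top=\cos(\phi-\phi')I$. Assume that the current block is $qR(\phi)$ with $q\ge r_j/2$ and $0\le\phi\le\phi_*$. For $0<h<\pi/2$ take
\[
a=-\frac{\sin(\phi+h)}{q\cos\phi},\qquad b=\frac{\cos h}{\cos\phi}.
\]
Then $\lvert a\rvert\le a_*$, so $a^2m_j\le\rho g^2$. Also $aqR(\phi)+bV_j=R_\perp$, where $R_\perp=R(\phi+h+\pi/2)$. On rows orthogonal to $y$ the layer therefore acts as $I-\beta R_\perp^\top R_\perp$. Since $R(\phi)=\cos h\,R(\phi+h)-\sin h\,R_\perp$, the new block is
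\[
q\bigl[\cos h\,R(\phi+h)-(1-\beta)\sin h\,R_\perp\bigr]=q\,\omega(h)\,R\bigl(\phi+\psi(h)\bigr),
\]
where
\[
\omega(h)=\sqrt{1-\beta(2-\beta)\sin^2h},\qquad \psi(h)=h-\arctan\bigl((1-\beta)\tan h\bigr).
\]
We have $\psi(0)=0$ and $\psi'(0)=\beta>0$. So for large $p$ there is $h=O(1/p)$ with $\psi(h)=\phi_*/p$, and then $\omega(h)^p=1-O(1/p)$. Once $\omega(h)^p\ge\frac12$, a sequence of $p$ such layers is defined, and it takes $r_jU$ to $D'=r_j\omega(h)^pR(\phi_*)$. Fix $p$ so large that $\op{\Gamma_j-r_{j+1}^2I}\le\eta/2$. The constants of these layers do not depend on $U$.

Keep these layers and let $DD^\top$ be any invertible matrix. Write $D=AU$ with $A=(DD^\top)^{1/2}$. In the coordinates given by the orthonormal rows of $Q=(U;V_j;y)$, the recursion starts from $[\,A\mid0\mid0\,]$. Since $M(ZQ)=Q^\top M(Z)Q$, it depends neither on $U$ nor on $n$. The argument of $M$ always contains the non-zero row $gy$, so $\Gamma_j$ is a continuous function of $A$. Continuity at $A=r_jI$ gives \eqref{eq:turn}.

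\emph{Step 5 (block sizes).} Choose $\eta_K\in(0,1)$ with $(1-\eta_K)(r_K^2-\eta_K)>k$, and proceed backward for $j=K-1,\dots,0$. Given $m_{j+1}$ and $\eta_{j+1}$, take $\eta>0$ with $\eta(1+\eta+r_{j+1}^2)\le\eta_{j+1}$. By the law of large numbers we can choose $m_j$ so that
\[
\op{\Omega_j\Omega_j^\top/m_j-I}\le\eta
\]
with probability at least $1-\eta_K/K$. Step~4 now supplies the turning layers of stage $j$ and $\eta_j$.

By \eqref{eq:new}, $D^{\mathrm{new}}D^{\mathrm{new}\top}=\Omega_j\Gamma_j\Omega_j^\top/m_j$. On the event above, the hypothesis of \eqref{eq:turn} thus implies
\[
\op{D^{\mathrm{new}}D^{\mathrm{new}\top}-r_{j+1}^2I}\le\eta(1+\eta)+r_{j+1}^2\eta\le\eta_{j+1}.
\]
All $K$ events occur with probability at least $1-\eta_K$, and then the final block has $\fro{D}^2\ge r_K^2-\eta_K$. So the mean-square output error of QEP in the ideal network exceeds $k$, whereas that of BASE is below $1$.

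\emph{Step 6 (an actual network).} For small $\varepsilon>0$ all the matrices $S_l^\varepsilon=S_l+\varepsilon I$ are invertible. Define
\[
X_1=S_1^\varepsilon\bar X_1,\qquad W_l=S_{l+1}^\varepsilon\bar W_l(S_l^\varepsilon)^{-1},
\]
so that $X_l=S_l^\varepsilon\bar X_l$. Use plain dither with $\sigma_l=c_j\varepsilon$ at the noisy layer of stage $j$, and $\sigma_l=\varepsilon/\op{(S_{l+1}^\varepsilon)^{-1}}$ at every other layer. In either scheme the rounding errors have the joint law of $(\sigma_l\bar E_l)_l$, so we may take them equal to these matrices.

Then $\bar Z_l^\varepsilon=(S_l^\varepsilon)^{-1}\Xh_l$ satisfies \eqref{eq:ideal} with $S_l^\varepsilon$ in place of $S_l$ and $O_l^\varepsilon=\sigma_l(S_{l+1}^\varepsilon)^{-1}$ in place of $O_l$. A noisy layer is followed by an idle one, so there $O_l^\varepsilon=c_j\diag(I,\frac{\varepsilon}{1+\varepsilon}I)$. At the other layers $\op{O_l^\varepsilon}=\varepsilon$. In all cases $O_l^\varepsilon\to O_l$.

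By induction on $l$, $\bar Z_l^\varepsilon\to\bar Z_l$ for every realization as $\varepsilon\to0$. At turning and idle layers this holds because $S_l\bar Z_l\ne0$, so that $M$ is continuous there. At noisy layers it holds because $M$ is bounded and $\bar W_l(\bar X_l-\bar Z_l^\varepsilon)\to0$. Since $M$ and the $\bar E_l$ are bounded, the $\bar Z_l^\varepsilon$ are bounded uniformly in the realization and in small $\varepsilon$. Hence, in both schemes,
\[
\E\fro{\delta_l}^2\to\E\fro{S_l(\bar X_l-\bar Z_l)}^2,\qquad \fro{X_l}^2\to\fro{S_l\bar X_l}^2 .
\]
The inequalities \eqref{eq:strict} and those at the end of Step~5 are strict and finite in number. They therefore hold in the actual network for all small $\varepsilon>0$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{guo} T. Guo. When does compensating inherited quantization error help? Mean-square guarantees for layer-wise quantization and their limits. arXiv:2610.16020, 2026.
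\bibitem{qep} Y. Arai and Y. Ichikawa. Quantization error propagation: Revisiting layer-wise post-training quantization. NeurIPS, 2025. arXiv:2504.09629.
\bibitem{gptq} E. Frantar, S. Ashkboos, T. Hoefler and D. Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. arXiv:2210.17323, 2022.
\bibitem{quip} J. Chee, Y. Cai, V. Kuleshov and C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. NeurIPS, 2023. arXiv:2307.13304.
\bibitem{gptaq} Y. Li et al. GPTAQ: Efficient finetuning-free quantization for asymmetric calibration. ICML, 2025.
\bibitem{qronos} S. Zhang, H. Zhang, I. Colbert and R. Saab. Qronos: Correcting the past by shaping the future\dots{} in post-training quantization. arXiv:2505.11695, 2025.
\bibitem{spfq} J. Zhang and R. Saab. SPFQ: A stochastic algorithm and its error analysis for neural network quantization. arXiv:2309.10975, 2023.
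\bibitem{qronostheory} H. Zhang, S. Zhang, I. Colbert and R. Saab. Provable post-training quantization: Theoretical analysis of OPTQ and Qronos. arXiv:2508.04853, 2025.
\bibitem{georgesaab} E. George and R. Saab. Generalization behavior of OPTQ and the role of regularization. arXiv:2609.31560, 2026.
\bibitem{coreq} S. Cha et al. CoreQ: Mismatch-corrected successive rounding for LLM quantization. arXiv:2602.05902, 2026.
\bibitem{fade} X. Wang et al. Diagnostic-driven layer-wise compensation for post-training quantization of encoder-decoder ASR models. arXiv:2601.02455, 2026.
\bibitem{schuchman} L. Schuchman. Dither signals and their effect on quantization noise. \emph{IEEE Trans. Commun. Technol.} 12, 1964.
\bibitem{graystockham} R. M. Gray and T. G. Stockham. Dithered quantizers. \emph{IEEE Trans. Inf. Theory} 39, 1993.
\bibitem{rollout} D. P. Bertsekas, J. N. Tsitsiklis and C. Wu. Rollout algorithms for combinatorial optimization. \emph{J. Heuristics} 3, 1997.
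\bibitem{aharonov} Y. Aharonov and M. Vardi. Meaning of an individual ``Feynman path''. \emph{Phys. Rev. D} 21, 1980.
\bibitem{he} K. He, X. Zhang, S. Ren and J. Sun. Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. ICCV, 2015.
\end{thebibliography}

\end{document}
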